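# How Much Slower May the Truth Be? An $n^{-1/2}$ Threshold for Time Critical Disinformation Influence Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose responders answer a rumor with a correction that travels slightly more slowly. How large can the handicap be before good source users become impossible to find efficiently? Luo, Cui, Zheng and Zeng obtained a $(1-1/e)$-approximation for the expected number of saved users, assuming that both campaigns have the same exponential transmission rates. We determine how far this assumption can be relaxed. In a directed network with $n$ users, let the mean transmission times of the correction be at most $1+\delta$ times those of the rumor, where $\delta\le1$, and put $s=\delta\sqrt n$. Up to an arbitrarily small additive sampling error, a greedy algorithm achieves ratio $(1-1/e)e^{-s}$ for $s\le2$ and $\Omega(1/s^2)$ for $s\ge2$. Conversely, ratio $1-1/e-s/200$ is NP-hard for every constant $s\in(0,1]$, and a ratio of order $(\log s)/s^2$ is NP-hard when $s\ge2$ and $\delta\le n^{-\varepsilon}$. Thus, unless NP $\subseteq$ BPP, the tolerable slowdown is of order exactly $n^{-1/2}$.**

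*Keywords—competing campaigns; disinformation; continuous-time diffusion; hardness of approximation; submodular functions*

## I. INTRODUCTION

A counter campaign protects a user by getting a correction into the network ahead of a rumor. Luo et al. [1] modeled this race in continuous time, with exponential transmission times, a detection delay and a deadline. They showed that the expected number of saved users is submodular in the set of counter sources, so greedy selection achieves ratio $1-1/e$.

Their argument assumes that the rate of an edge does not depend on which message crosses it. This cannot be expected to hold exactly, and false news has been observed to travel faster than true news [2]. It is therefore natural to ask how much mismatch the guarantee tolerates, and whether another algorithm could tolerate more.

Let the correction be slower by a factor of at most $1+\delta\le2$ on each edge. We show that both answers are governed by $s=\delta\sqrt n$. In the table below, $\varepsilon>0$ is any constant, and the achievable ratios allow an arbitrarily small additive error.

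| Regime | Achievable ratio | NP-hard ratio |
|---|---|---|
| constant $s\in(0,1]$ | $(1-1/e)e^{-s}$ | $1-1/e-s/200$ |
| $s\ge2$ and $\delta\le n^{-\varepsilon}$ | $\Omega(1/s^2)$ | $O((\log s)/s^2)$ |
| $s\ge n^{\varepsilon}$ | $\Omega(1/s^2)$ | $s^{-2+\varepsilon}$ |

The loss is linear in $s$ for small $s$, and the ratio decays essentially quadratically for large $s$. A factor $\log s$ remains open in the second row, but it does not affect the location of the threshold. The first two hardness results use rates spread over an exponential range. The third needs only a polynomial range, and the weaker ratio $s^{-1+\varepsilon}$ remains hard in that regime when every rumor rate equals 1.

Section II reviews earlier work. Sections III and IV give the model and the problem. Section V proves the hardness results and constructs a submodular surrogate for the objective. Section VI derives the algorithm and the threshold, and Section VII concludes.

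## II. RELATED WORK

Kempe et al. [3] introduced the submodular approach to influence maximization. Gomez-Rodriguez and Schölkopf [4] carried it to continuous time, and Du et al. [5] analyzed greedy selection there with additive sampling error. Bharathi et al. [6] treated competing cascades. Budak et al. [7] showed that limiting misinformation is submodular in special cases, including campaign-independent edge probabilities, but not in general. Tong et al. [8] proved strong inapproximability for minimizing the number of misinformed users, using three cascades with user-specific priorities.

The closest work on a slower correction is that of Simpson et al. [9]. In a discrete-time model, they showed that submodularity fails and obtained data-dependent guarantees by the sandwich method of Lu et al. [10]. Their upper bounding function removes the correction's delays on edges touched by the rumor. Our surrogate is a continuous-time relative of that idea. We add a worst-case bound on its quality and nearly matching hardness results.

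Related dichotomies are known for fixation probabilities. Durocher et al. [11] proved submodularity in the voter process under favorable bias, and inapproximability in the limit of infinitely unfavorable bias. Petsinis et al. [12] obtained similar results for a heterogeneous Moran process, with polynomially large fitness ratios in the inapproximability proof. To our knowledge, no earlier work locates the vanishing disadvantage at which approximability is lost.

Several of our tools are borrowed. The first reduction embeds the Wright–Fisher chain with selection [13] and uses standard ideas from its analysis. The differential inequality in Theorem 4 is of Cramér–Rao type. Similar inequalities appear for decision trees [14] and in percolation [15], [16].

## III. DIFFUSION MODEL

### A. Campaign-Dependent Transmission Rates

Let $G=(V,E)$ be a directed network with $n$ nodes. Each edge $(u,v)$ has an adversarial rate $\alpha_{uv}>0$ and a counter rate $\beta_{uv}>0$. For $\delta\in[0,1]$, the network has *slowdown at most $\delta$* if every edge satisfies

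$$\beta_{uv}\ge\lambda\alpha_{uv},\qquad \lambda=\frac1{1+\delta}. \tag{1}$$

The slowdown is *uniform* if equality holds on every edge. Throughout, $s=\delta\sqrt n$.

### B. The Two Campaigns

A node is white (inactive), red (holding the rumor) or blue (holding the correction). At time 0 the adversarial sources $S_A$ are red and all other nodes are white. At the detection time $d$, the white nodes of a previously chosen set $S$ turn blue.

Along an edge $(u,v)$ with $v$ white, a red $u$ turns $v$ red at rate $\alpha_{uv}$, and a blue $u$ turns $v$ blue at rate $\beta_{uv}$. Transmission times are independent and exponential, and red and blue are permanent. The model of [1] is the case $\beta=\alpha$.

## IV. PROBLEM DEFINITION

Fix a deadline $T\in[d,\infty]$. Let $A_T(S)$ be the red set at time $T$. The expected number of saved nodes and its optimum for budget $k$ are

$$\sigma(S)=\mathbb E|A_T(\emptyset)|-\mathbb E|A_T(S)|,\qquad \mathrm{OPT}=\max_{|S|\le k}\sigma(S). \tag{2}$$

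Any node may be chosen as a source, and both sets of rates are part of the input.

We call a ratio $\rho$ *NP-hard* if, given an instance and a number $B$, it is NP-hard to distinguish $\mathrm{OPT}\ge B$ from $\mathrm{OPT}\le\rho B-1$. Simulation estimates $\sigma$ to any constant additive accuracy in polynomial time. So for such a ratio, no randomized polynomial-time algorithm finds a set with $\sigma(S)\ge\rho\,\mathrm{OPT}-1/2$ unless NP $\subseteq$ BPP.

In hardness statements, $\delta=\delta(n)\in(0,1]$ is rational and computable in time polynomial in $n$. Conditions on $\delta$ and $s$ need only hold for large $n$.

An instance is *basic* if it is acyclic, has a single adversarial source $r$, has uniform slowdown, and has $d=0$ and $T=\infty$. In a basic instance, $\sigma(S)$ is the expected final number of blue nodes among those reachable from $r$.

## V. KEY PROBLEM PROPERTIES

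### A. Hardness at the Threshold

**Theorem 1.** The following ratios are NP-hard on basic instances with slowdown at most $\delta$:

(a) $1-1/e-s_0/200$, if $s\ge s_0$ for a constant $s_0\in(0,1]$;

(b) $C(\log s)/s^2$, where $C$ is an absolute constant, if $s\ge2$ and $\delta\le n^{-\varepsilon}$ for a constant $\varepsilon>0$.

*Proof.* Put $\gamma=1-1/e$. We use Feige's theorem [17]. For each fixed $\xi>0$, given $M$ subsets of a $q$-element universe and $k\le M$, it is NP-hard to distinguish the following cases:

- YES: some $k$ of the sets cover the universe.
- NO: every $k$ of the sets cover at most $(\gamma+\xi)q$ elements.

Let $N=M+q$, which we may assume is large. We will choose $n$ as a fixed power of $N$, together with a width $w$ divisible by $q$. Put $L=\lfloor(n-M-1)/w\rfloor$.

*Construction.* Take a source $r$, one node for each set, and layers $V_1,\dots,V_L$ of $w$ nodes each. Layer $V_1$ consists of $w/q$ copies of each element. Add isolated nodes to reach $n$ nodes. The edges have the following levels:

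- Level 0: from each set node to all copies of its elements.
- Level 1: from $r$ to every node of $V_1$.
- Level $i+1$, for $1\le i<L$: from every node of $V_i$ to every node of $V_{i+1}$.

An edge of level $j$ has $\alpha=n^{-5j}$ and $\beta=\lambda\alpha$. These numbers have polynomial bit length.

*Reduction to a chain on layers.* Call an edge available if its tail is colored and its head is white. Each transmission uses an available edge, chosen with probability proportional to its current rate. Define the *ordered process* by restricting this choice to available edges of the lowest level.

At each step, the true process violates the restriction with probability at most $n^2\cdot n^{-5}/\lambda\le2n^{-3}$. There are at most $n$ steps, so the processes can be coupled to agree except with probability $2n^{-2}$. Their expected blue counts therefore differ by at most 1.

The ordered process fills the layers one at a time. Let $X_i$ be its number of blue nodes in $V_i$, and put $x_i=X_i/w$ and $k_i=|S\cap V_i|$. The blue nodes of $V_1$ are its sources and the copies of elements covered by chosen set nodes. Given the earlier layers, each non-source node of $V_{i+1}$ is independently blue with probability $h(x_i)$, where

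$$h(x)=\frac{\lambda x}{\lambda x+1-x}=\frac{x}{1+\delta(1-x)}.$$

Adding dummy trials for the sources gives

$$Z_{i+1}\le X_{i+1}\le Z_{i+1}+k_{i+1},\qquad Z_{i+1}\sim\mathrm{Bin}(w,h(x_i)). \tag{3}$$

In the YES case, a cover makes every layer blue in the ordered process. Hence $\mathrm{OPT}\ge B:=Lw-1$. In the NO case, every feasible $S$ satisfies

$$X_1+\sum_{i\ge2}k_i\le(\gamma+\xi)w+k. \tag{4}$$

It remains to bound $\mathbb E\sum_iX_i$ under (4).

*Part (a).* Fix a rational $s_1\in[0.99s_0,s_0]$ and replace $\delta$ by $s_1/\lceil\sqrt n\rceil$, which is no larger. Take $n=N^4$ and $w=q\lceil\sqrt n/q\rceil$. Then $L\le w$, $\delta L\le1$, $\delta L\to s_1$ and $k/w\to0$.

Let $H_i=\mathbb E[x_i(1-x_i)]$. Direct calculation gives

$$h(x)(1-h(x))\ge\frac{x(1-x)}{1+\delta},\qquad h(x)\le x-\frac\delta2x(1-x). \tag{5}$$

If $z$ is a $\mathrm{Bin}(w,p)$ variable divided by $w$, then $\mathbb E[z(1-z)]=(1-1/w)p(1-p)$. Since $x(1-x)$ is 1-Lipschitz on $[0,1]$, (3) and (5) imply

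$$H_{i+1}\ge\frac{1-1/w}{1+\delta}H_i-\frac{k_{i+1}}w.$$

We have $(1-1/w)^L\ge1/4$ and $(1+\delta)^L\le e$, so $H_i\ge H_1/11-k/w$ for all $i$. The second inequality of (5) now gives

$$\mathbb Ex_i\le x_1-\frac{(i-1)\delta H_1}{22}+\frac{2k}w.$$

Averaging over the layers, we obtain

$$\frac{\sigma(S)}{Lw}\le x_1-\frac{s_1}{44}x_1(1-x_1)+o(1).$$

The main term increases with $x_1$, and $x_1\le\gamma+\xi+o(1)$ by (4). Moreover, $0.99\,\gamma(1-\gamma)/44>1/200$. For sufficiently small fixed $\xi$ and large $N$, it follows that $\sigma(S)\le(\gamma-s_0/200)B-1$.

*Part (b).* Take $\xi=1/100$ and $n=N^c$ for an integer $c\ge\max(4,2/\varepsilon)$, so that $1/\delta\ge N^2$. Let $w$ be the least multiple of $q$ that is at least $24\lceil\log_2s\rceil/\delta$. Then $w=O((\log s)/\delta)=O(\sqrt n)$. For large $N$ we have $B\ge n/2$, and the right side of (4) is at most $2w/3$.

Since $(1+\delta)^{1-x}\le1+\delta(1-x)$ on $[0,1]$,

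$$1+\delta h(x)=\frac{1+\delta}{1+\delta(1-x)}\le(1+\delta)^x.$$

The conditional mean of $(1+\delta)^{Z_{i+1}}$ is $(1+\delta h(x_i))^w$. By (3), the sequence

$$W_i=(1+\delta)^{X_i+\sum_{j>i}k_j}$$

is therefore a nonnegative supermartingale, with $W_1\le(1+\delta)^{2w/3}$. Let $\tau$ be the first index with $x_i>3/4$, or $\infty$ if there is none. The maximal inequality gives

$$\Pr(\tau\le L)\le(1+\delta)^{-w/12}\le2^{-\delta w/12}\le s^{-2}.$$

For $x\le3/4$ we have $h(x)\le x/(1+\delta/4)$. So $b_i=\mathbb E[X_i\mathbf 1_{\tau>i}]$ satisfies $b_{i+1}\le b_i/(1+\delta/4)+k_{i+1}$. Summing the geometric series yields

$$\sum_ib_i\le\frac{2w}3\Big(1+\frac4\delta\Big)\le\frac{4w}\delta.$$

Consequently,

$$\sigma(S)+1\le\frac{4w}\delta+\frac n{s^2}+2=O\Big(\frac{\log s}{\delta^2}\Big)=O\Big(\frac{\log s}{s^2}\Big)B,$$

with absolute implied constants. ∎

### B. Hardness with Few Distinct Rates

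Theorem 1 uses many time scales. The next result shows that a bounded number of them already gives an exponent arbitrarily close to 2.

**Theorem 2.** Fix an integer $D\ge1$ and $\varepsilon>0$, and suppose $s\ge n^\varepsilon$. The ratio $s^{-2D/(D+1)+\varepsilon}$ is NP-hard on basic instances with slowdown $\delta$ whose adversarial rates lie in $\{1,\delta/8,\dots,(\delta/8)^{D-1}\}$.

*Proof.* Start from a Set Cover instance with $M$ sets, $q$ elements and budget $k$. We may assume that $q\ge7$, that $k<q$, and that every element belongs to some set. Put $N=M+q$ and $n=N^c$ for an integer $c\ge7/\varepsilon^2$. Define

$$\ell=\Big\lceil\frac{N^2}{\delta^2}\Big\rceil,\qquad K=\Big\lfloor\Big(\frac{n}{(D+2)N^2\ell}\Big)^{1/(D+1)}\Big\rfloor,\qquad a_j=(\delta/8)^{j-1}.$$

*Construction.* Arrange groups of $q$ nodes as a complete $K$-ary tree of depth $D$. The root group, at depth 0, consists of the elements. Add the following, where the stated rates are adversarial rates.

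- Each set has a node with rate-1 edges to its elements.
- The source $r$ is joined to each element by a private path of $q$ rate-1 edges, called its *feeder*.
- For each group at depth $j\ge1$, every node of its parent group is joined to every node of the group by a private path of $\ell$ edges of rate $a_j$.
- Each node of a depth-$D$ group has rate-1 edges to $K\ell$ private leaves.

There are at most $(D+2)N^2\ell K^{D+1}\le n$ nodes. Pad with isolated nodes.

*A cover exists.* Choose it as $S$. An element can turn red only if the rumor crosses its feeder before the correction crosses an edge from a chosen set. This has probability at most $(1+\lambda)^{-q}\le(2/3)^q$. Since $q(2/3)^q\le1/2$, all elements, and hence all leaves, turn blue with probability at least $1/2$. Thus $\mathrm{OPT}\ge B:=q\ell K^{D+1}/2$.

*No cover exists.* Fix a feasible $S$. Call an element *clean* if $S$ contains neither the element, nor an interior node of its feeder, nor a set containing it. Some element is clean. Otherwise, replacing each source at an element or on its feeder by a set containing that element would give a cover.

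Call a deeper group node *clean* if $S$ contains neither it nor an interior node of a path entering it. At most $k<q$ deeper group nodes are unclean, so every group has a clean node.

Sample a red and a blue transmission time for each edge in advance. Consider the event that

- every feeder has red length at most $t_0:=\delta\ell/4$;
- every path entering depth $j\ge1$ has red length at most $(1+\delta/4)\ell/a_j$;
- every such path has blue length greater than $t_j:=(1+\delta/2)\ell/a_j$.

A feeder violates the first condition with probability at most $2^Ne^{-N^2/8}$. A violation of either other condition requires a sum of $\ell$ independent, identically distributed exponentials to deviate from its mean by a fraction at least $\delta/4$. By the Chernoff bound, this has probability $e^{-\Omega(\delta^2\ell)}=e^{-\Omega(N^2)}$. The event thus holds with probability at least $1-1/n$ for large $N$.

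On this event, every clean node at depth $j$ is red by time $t_j$. This is immediate for $j=0$. For $j\ge1$, the choice of $a_j$ gives $t_{j-1}\le\delta\ell/(4a_j)$. A clean node $v$ at depth $j$ therefore receives the rumor from a clean node of its parent group by time $t_j$. The correction can reach $v$ only by crossing a whole entering path, which takes longer than $t_j$.

It follows that every blue node reachable from $r$ is a counter source, lies on a feeder, is an unclean group node, or belongs to a path or leaf attached to an unclean node. There are at most $q+k$ unclean nodes, so $\sigma(S)+1=O(N^2K\ell)$. Since $K=\Omega((s^2/N^4)^{1/(D+1)})$,

$$\frac{\sigma(S)+1}{B}=O\Big(\frac{N^2}{K^D}\Big)=O\big(N^6s^{-2D/(D+1)}\big).$$

Finally, $s^\varepsilon\ge N^7$, which gives the stated ratio for large $N$. ∎

For $D=1$, all adversarial rates equal 1. For constant $\delta$ and large $D$, the theorem makes ratio $n^{-1+\varepsilon}$ NP-hard with rates in a range depending only on $\delta$ and $\varepsilon$.

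### C. A Monotone Submodular Surrogate

Now consider any instance satisfying (1), with arbitrary $S_A$, $d$ and $T$. A blue node need not count as saved, because the rumor might not have reached it by the deadline. We introduce a fourth color, green, for holders of the correction that are certified as saved.

For $\theta>0$, the process $P_\theta$ is seeded as in Section III and has the following transitions along each edge $(u,v)$.

| Row | Color of $u$ | Color of $v$ | $v$ becomes | Rate |
|---|---|---|---|---|
| 1 | red | white | red | $\alpha_{uv}$ |
| 2 | red | blue | green | $\alpha_{uv}$ |
| 3 | blue | white | blue | $\beta_{uv}$ |
| 4 | green | white | blue | $\beta_{uv}-\lambda\alpha_{uv}$ |
| 5 | green | white or blue | green | $\theta\alpha_{uv}$ |

Identifying green with blue in $P_\lambda$ recovers the true process. Let $\Gamma$ be the number of green nodes at time $T$, and write $\mathbb E_\theta$ for expectation in $P_\theta$. Our surrogate is

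$$F(S)=\mathbb E_1\Gamma.$$

**Theorem 3.** The function $F$ is monotone and submodular, $F(\emptyset)=0$, and $\mathbb E_\lambda\Gamma\le\sigma(S)\le F(S)$ for every $S$.

*Proof.* Give each edge three independent Poisson clocks: a *shared* clock of rate $\lambda\alpha_{uv}$, an *adversarial* clock of rate $(1-\lambda)\alpha_{uv}$, and a *counter* clock of rate $\beta_{uv}-\lambda\alpha_{uv}$. Drive $P_\lambda$ and $P_1$ as follows.

- Rows 1 and 2 use the shared and adversarial clocks.
- Row 3 uses the shared and counter clocks.
- Row 4 uses the counter clock.
- Row 5 uses the shared clock in $P_\lambda$, and the shared and adversarial clocks in $P_1$.

Let $R_t$ be the red set at time $t$ when $S=\emptyset$. A node becomes red or green only at a shared or adversarial ring on an edge with a red or green tail. In $P_1$, every such ring leaves the head red or green. Hence the union of the red and green sets is contained in $R_t$ in $P_\lambda$, and equals $R_t$ in $P_1$. The containment gives $\mathbb E_\lambda\Gamma\le\sigma(S)$.

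Call blue and green nodes *corrected*. We claim that at all times every red node of $P_1$ is red in $P_\lambda$, and every corrected node of $P_\lambda$ is corrected in $P_1$. The processes agree through time $d$. Consider a later ring on $(u,v)$.

- Suppose it turns $v$ red in $P_1$. Then in $P_\lambda$ the node $u$ was red and $v$ was not corrected, so $v$ is red there afterwards.
- Suppose it corrects a white $v$ in $P_\lambda$. Then the ring is shared or counter. In $P_1$ the node $u$ was corrected and $v$ was not red, so $v$ is corrected there afterwards.

The claim follows by induction. Since $F(S)$ equals $\mathbb E|R_T|$ minus the expected red count of $P_1$, we obtain $\sigma(S)\le F(S)$.

Finally, fix the clocks and let $Q_t(S)$ be the corrected set of $P_1$. We have $Q_d(S)=S\setminus R_d$. Call a ring on $(u,v)$ at time $t>d$ *usable* if $v\notin R_{t-}$ and one of the following holds: the ring is shared or counter, or it is adversarial and $u\in R_{t-}$. By the table, the correction passes from corrected tails to uncorrected heads exactly at usable rings. Usability does not depend on $S$, so $Q_T(S)=\bigcup_{a\in S}Q_T(\{a\})$. Therefore

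$$F(S)=\mathbb E\Big|\bigcup_{a\in S}\big(Q_T(\{a\})\cap R_T\big)\Big|,$$

which is an average of coverage functions. ∎

### D. Quality of the Surrogate

Define

$$\varphi(s)=\begin{cases}e^{-s},&0\le s\le2,\\[2pt] 4/(e^2s^2),&s\ge2.\end{cases}$$

**Theorem 4.** If the slowdown is at most $\delta$, then $\sigma(S)\ge\varphi(s)F(S)$ for every $S$.

*Proof.* Fix a real $m\in[1,n]$. Put $Y=\min(m,\Gamma)$ and $y(\theta)=\mathbb E_\theta Y$. Stop the process when it first has at least $m$ green nodes, or at time $T$ if that is earlier. The stopped path determines $Y$.

Let $J$ be the number of row-5 transitions on the stopped path. Let $I$ be the time integral, along that path, of the sum of $\alpha_{uv}$ over edges from green nodes to white or blue nodes. Each row-5 transition creates a green node, and the first green node must come from row 2. Fewer than $m+1$ green nodes are present at the stopping time. Hence $J\le Y$.

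Only row 5 depends on $\theta$. The law of the stopped path under $\theta'$ therefore has density

$$(\theta'/\theta)^Je^{(\theta-\theta')I}$$

with respect to its law under $\theta$. There are at most $2n$ color changes, and each holding interval contributes to $\theta I$ an amount conditionally dominated by a standard exponential. Thus $I$ has an exponential moment, even when $T=\infty$, and we may differentiate under the expectation:

$$\theta y'(\theta)=\mathbb E_\theta[Y(J-\theta I)].$$

The variable $J-\theta I$ is the final value of a bounded counting process minus its compensator. Its second moment is therefore $\mathbb E_\theta J\le y(\theta)$. Also $Y^2\le mY$. The Cauchy–Schwarz inequality gives

$$\theta y'(\theta)\le\sqrt{m\,y(\theta)}\,\sqrt{y(\theta)}=\sqrt m\,y(\theta). \tag{6}$$

So $\theta^{-\sqrt m}y(\theta)$ is nonincreasing. Using Theorem 3, $\lambda\ge e^{-\delta}$ and $Y\ge(m/n)\Gamma$, we conclude that

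$$\sigma(S)\ge y(\lambda)\ge\lambda^{\sqrt m}y(1)\ge e^{-\delta\sqrt m}\,\frac mn\,F(S).$$

Take $m=n$ if $s\le2$, and $m=4/\delta^2$ otherwise. ∎

## VI. GREEDY ALGORITHM

We apply the greedy rule of Nemhauser et al. [18] to $F$. Sampling an exponential variable counts as one operation.

**Algorithm 1** Greedy selection on the surrogate, with additive error $\eta>0$.

```
S ← ∅
repeat k times
    for each u in V, estimate F(S ∪ {u}) within η/(2k) by simulating P_1
    add to S a node with the largest estimate
return S
```

**Theorem 5.** On every instance with slowdown at most $\delta\le1$, Algorithm 1 runs in time polynomial in the input size and $1/\eta$. With probability at least $1-1/n$, its output satisfies

$$\sigma(S)\ge(1-1/e)\,\varphi(\delta\sqrt n)\,\mathrm{OPT}-\eta.$$

*Proof.* Each simulation has at most $2n$ transitions and returns a value in $[0,n]$. By Hoeffding's inequality, $O(1+n^2k^2\eta^{-2}\log n)$ simulations per estimate make all estimates accurate with the stated probability.

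Let $F^*=\max_{|S|\le k}F(S)$. By monotonicity and submodularity, each step gains at least $(F^*-F(S))/k-\eta/k$. After $k$ steps, $F(S)\ge(1-1/e)F^*-\eta$. Theorem 3 gives $F^*\ge\mathrm{OPT}$, and Theorem 4 completes the proof. ∎

**Corollary 6.** Assume NP $\not\subseteq$ BPP. Let $\delta(n)$ be as in Section IV, and suppose $\delta\sqrt n$ tends to a limit $s_\infty\in[0,\infty]$. On networks with slowdown at most $\delta$, in randomized polynomial time and up to an arbitrarily small additive error:

(a) ratio $1-1/e-o(1)$ is achievable if and only if $s_\infty=0$;

(b) some positive constant ratio is achievable if and only if $s_\infty<\infty$.

*Proof.* Theorem 5 gives both positive statements. If $s_\infty>0$, apply Theorem 1(a) with $s_0=\min(1,s_\infty/2)$. If $s_\infty=\infty$, apply Theorem 1(b) to the slowdown $\min(\delta,1/\lceil n^{1/4}\rceil)$. The resulting hard ratio tends to zero. ∎

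## VII. CONCLUSION

The guarantee of Luo et al. extends to corrections that are slower by a relative amount $o(n^{-1/2})$, and a constant ratio survives up to $O(n^{-1/2})$. Unless NP $\subseteq$ BPP, neither range can be enlarged in the sense of Corollary 6. For $\delta=\Theta(n^{-\mu})$ with $0\le\mu<1/2$, ratio $\Omega(n^{-(1-2\mu)})$ is achievable up to additive error, and this exponent is optimal. These are worst-case statements, and we report no experiments.

Three questions remain. The first is to close the factor $\log s$ between Theorems 1(b) and 5. The second is to find the exact exponent when all adversarial rates are equal, where our bounds are $s^{-2}$ and $s^{-1+\varepsilon}$. The third is whether the lower bounds hold on undirected networks.
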